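# How Much Must a Smooth Sender Reveal? Sharp Lower Bounds on Informativeness in Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deori and Kulkarni measure the truth that a persuader gives away by its *informativeness*, the least expected number of the $q$ source symbols that are recovered correctly at equilibrium. Their universal lower bound is $1$. We determine how far this bound can be raised when the alphabet is a uniform grid in $[0,1]^d$ and the sender has a fixed $C^2$ utility.

Suppose that at one interior state the sender's ideal point is unique, interior and nondegenerate, and moves with the state in $k\ge1$ independent directions. Then informativeness is $\Omega(q^{k/\max\{k+2,d\}})$, and this exponent is best possible. If the ideal point is unique at almost every state, we bound the lower limit of informativeness divided by $q^{d/(d+2)}$ from below by an explicit integral. This integral is the exact limit if, in addition, the truth is never an ideal point. It is also the exact limit under strong concavity, sorting and transversality conditions. For quadratic loss with constant bias $0<b\le1/2$ on the unit interval, informativeness is asymptotic to $(1-0.706\ldots b)\,(q/(6b^2))^{1/3}$.

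## 1. Introduction

Picture an appraiser who grades an item for a collector on a scale with $q$ levels. The collector wants the exact grade. The appraiser would like every item to be taken for somewhat better than it is, and commits to a reporting policy in advance. The collector accepts a grade only if it is the most likely one given the report. So whenever the appraiser passes other items off as a certain grade, the items that really have that grade must be reported honestly at least as often. Using many grades lets the appraiser aim precisely, but requires much honesty. Using few grades saves honesty at the expense of precision. How much truth survives as the scale becomes finer?

Deori and Kulkarni [1] provide the framework for this question. They express the sender's equilibrium utility, called the Stackelberg game value (SGV), as a linear program with *trust constraints*, and they define the informativeness $\mathfrak I$ of the sender. They prove that $\mathfrak I\ge1$, and that $\mathfrak I=q$ exactly when every error hurts the sender. They also bound $\mathfrak I$ in terms of the SGV, and compute it for stars and for uniformly weighted chains and cycles. These results leave open the order of magnitude of $\mathfrak I$ for the appraiser, whose preferences are the standard ones of Crawford and Sobel [4].

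### 1.1 Main findings

Let the alphabet be a uniform grid of $q$ points in $[0,1]^d$, and let the sender's utility be a fixed $C^2$ function. Our first lower bound assumes that the sender's ideal point is unique at almost every state. It says that

$$
\liminf_{q\to\infty}\frac{\mathfrak I}{q^{d/(d+2)}}\ \ge\ A_d\int_{[0,1]^d}\Big(\frac{g(z)}{c(z)}\Big)^{d/(d+2)}dz \tag{1}
$$

(Theorem 4.1). Here $A_d$ is explicit and $c(z)$ is the utility that the sender forgoes by being honest at $z$. The function $g$ is the density of ideal points, weighted by the curvature of the utility. The bound also holds for every strategy that comes within $o(q^{d/(d+2)})$ of the SGV. When the integral is positive, we find exactly how much more the sender can conceal by giving up utility of order $q^{d/(d+2)}$ (Theorem 4.2).

The bound (1) cannot be improved. Theorem 5.3 shows that the limit exists and equals the right-hand side for two classes of these senders:

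- senders for whom the truth is never ideal;
- senders who satisfy strong concavity and sorting conditions, and whose bias vanishes only at finitely many states and only to first order.

The logarithm of the expected number of correctly recovered symbols is the maximal leakage of the strategy [13]. So if the integral is positive, such a sender leaks asymptotically the fraction $d/(d+2)$ of the source's bits, whatever the size of its bias. For the appraiser this fraction is one third.

Our second lower bound needs no global assumption beyond smoothness. One nondegenerate state at which the ideal point moves in $k\ge1$ directions forces $\mathfrak I=\Omega(q^{k/\max\{k+2,d\}})$. An example shows that this exponent is optimal for all $k\le d$ (Theorem 4.4).

### 1.2 Related work and organization

Bayesian persuasion is due to Kamenica and Gentzkow [3]. Informativeness was introduced for deterministic strategies in [2] and for randomized strategies in [1]. We know of no earlier determination of its growth in the setting of [1] for smooth utilities. Persuasion with limited communication is studied in [5, 6, 7]. There the channel or the number of messages is restricted, whereas here the sender has $q$ signals and chooses its own resolution.

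Our methods owe most to two other areas. The form of (1) is modelled on Zador's theorem in high-resolution quantization [8]. The negligibility of singular parts is familiar from [9], and Hessian determinants appear for locally quadratic distortions in [10]. The trust constraints form a facility location relaxation of the kind studied in [12]. Evaluating such a relaxation by evenly spread fractional facilities and matching dual prices goes back to Ahn, Cooper, Cornuéjols and Frieze [11].

A difficulty particular to persuasion is that the price $c$ of using a symbol is set by the sender's own bias. If the ideal point is unique and continuous, Brouwer's theorem forces $c$ to vanish somewhere. The SGV does not control the amount of truth near such states, and we treat them by a multiscale duality argument.

Section 2 sets up the model and Section 3 computes the SGV asymptotically. Section 4 proves the lower bounds. Section 5 proves the matching upper bound and gives examples, and Section 6 concludes.

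## 2. Problem formulation

### 2.1 Notation

Fix $d\ge1$ and let $Q=[0,1]^d$. The alphabet is $\mathcal X_n=\{0,\frac1n,\dots,1\}^d$, of size $q=(n+1)^d$. Limits are taken as $n\to\infty$. Put

$$
p=\frac d{d+2},\qquad h=q^{-1/(d+2)}.
$$

Then $q^p=h^{-d}=qh^2$ and $nh\to\infty$. With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, let

$$
A_d=(d+2)^{-p}\,\omega_d^{\,p-1},\qquad B_d=\frac{A_d}{1-p},\qquad \kappa_d=\frac p2\,\omega_d^{-2/d}.
$$

We write $t^+=\max\{t,0\}$. The letter $C$ denotes positive constants that do not depend on $n$ and may change between occurrences.

### 2.2 Sender-receiver game

We recall the game of [1]. A symbol $X$ is uniform on $\mathcal X_n$. The sender commits to a random map $\pi$ from symbols to $q$ signals. The receiver chooses an estimate $\widehat X$ to maximize $\mathcal R=q\,\mathbb P(\widehat X=X)$, breaking ties against the sender. The sender obtains $q\,\mathbb E\,\mathscr U(\widehat X,X)$, where $\mathscr U(x,x)=0$.

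The supremum of the sender's payoff is the SGV, denoted $\mathscr U^*$. For $\varepsilon>0$, let $\mathfrak I_\varepsilon$ be the infimum of $\mathcal R$ over strategies that guarantee at least $\mathscr U^*-\varepsilon$. The *informativeness* is $\mathfrak I=\mathfrak I_0:=\lim_{\varepsilon\downarrow0}\mathfrak I_\varepsilon$.

Call a stochastic kernel $\mu$ on $\mathcal X_n$ *trusted* if

$$
\mu(z|x)\le y_z:=\mu(z|z)\qquad\text{for all }x,z.
$$

Write $V(\mu)=\sum_{x,z}\mu(z|x)\mathscr U(z,x)$, $y(S)=\sum_{z\in S}y_z$ and $\operatorname{tr}\mu=y(\mathcal X_n)$. The following is essentially [1, Theorems 3.5 and 4.4].

**Lemma 2.1.** *We have $\mathscr U^*=\max\{V(\mu):\mu\text{ trusted}\}$. For every $\varepsilon\ge0$,*

$$
\mathfrak I_\varepsilon=\min\{\operatorname{tr}\mu:\ \mu\text{ trusted},\ V(\mu)\ge\mathscr U^*-\varepsilon\}.
$$

*Proof.* Under any best response, the law $\mu$ of $\widehat X$ given $X$ is trusted [1, Lemma 3.1]. The sender's payoff is $V(\mu)$ and $\mathcal R=\operatorname{tr}\mu$.

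Conversely, let $\mu$ be trusted and identify signals with symbols. For $0<\delta<1$, the strategy $\pi=(1-\delta)\mu+\delta\,\mathrm{Id}$ satisfies $\pi(z|z)>\pi(z|x)$ whenever $x\ne z$. Its unique best response is therefore to accept the signal. Letting $\delta\downarrow0$ gives the formula for $\mathscr U^*$.

For $\varepsilon>0$, first mix $\mu$ slightly with an optimal kernel to make $V(\mu)>\mathscr U^*-\varepsilon$, and then apply the same perturbation. The case $\varepsilon=0$ follows by compactness. ∎

### 2.3 Smooth senders

Throughout, $u(z,x)$ is a $C^2$ function on a neighbourhood of $Q\times Q$, and

$$
\mathscr U_n(z,x)=u(z,x)-u(x,x),\qquad z,x\in\mathcal X_n.
$$

Let $\Lambda\ge1$ bound the operator norm of the Hessian of $u$ on $Q\times Q$. We call points of $Q$ *states*, and maximizers of $u(\cdot,x)$ on $Q$ *ideal points* of $x$. Define the *regret* and the *cost of honesty* by

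$$
r(z,x)=\max_{w\in Q}u(w,x)-u(z,x),\qquad c(x)=r(x,x).
$$

When $x$ has a unique ideal point, we denote it by $T(x)$ and put $H(x)=-\nabla^2_{zz}u(T(x),x)$.

**Definition 2.1.** The sender is *decisive* if almost every state has a unique ideal point. A state $x$ in the interior of $Q$ is *nondegenerate* if its ideal point is unique and interior, and $H(x)$ is positive definite. The set of nondegenerate states is $N$.

Decisiveness is a mild condition. The convex function $\xi\mapsto\max_z\{u(z,x)+\xi\cdot z\}$ is differentiable almost everywhere, and differentiability forces a unique maximizer. By Fubini's theorem, $u+\xi\cdot z$ is decisive for almost every $\xi\in\mathbb R^d$.

**Lemma 2.2.** *The set $N$ is open, and $T$ is $C^1$ on $N$ with Jacobian $T'(x)=H(x)^{-1}\nabla^2_{zx}u(T(x),x)$. For each compact $K\subset N$,*

$$
|z-T(x)|^2\le C\,r(z,x)\qquad(z\in Q,\ x\in K). \tag{2}
$$

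*Proof.* Let $x_0\in N$. For all $x$ close to $x_0$, the function $u(\cdot,x)$ is uniformly strongly concave on a fixed small ball around $T(x_0)$. Outside that ball, $r(\cdot,x)$ is bounded below by a positive constant. This gives uniqueness and (2) near $x_0$, and compactness gives (2) on $K$. The implicit function theorem applied to $\nabla_zu=0$ gives the rest. ∎

Let $W=\{x\in N:\det T'(x)\ne0\}$ and $\gamma(x)=(\det H(x))^{1/d}$. Define

$$
g(z)=\sum_{x\in W:\ T(x)=z}\frac{\gamma(x)}{|\det T'(x)|}.
$$

By change of variables, $\int_W\gamma(x)\phi(T(x))\,dx=\int_Qg\phi$ for every measurable $\phi\ge0$. In particular $g$ is integrable. For $\theta\ge0$ let

$$
J(\theta)=A_d\int_Q\Big(\frac{g}{c+\theta}\Big)^p.
$$

The integrand is taken to be $0$ where $g=0$, and $\infty$ where $c+\theta=0<g$. Thus $J(0)$ is the right-hand side of (1), and it is positive exactly when $W\neq\emptyset$. For $\theta>0$, $J(\theta)$ is finite.

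We will often round to a coarser grid. For $1/n\le s\le1$, let $\mathcal X_n(s)$ consist of the symbols each of whose coordinates is either $1$ or a multiple of $\lceil sn\rceil/n$. This grid divides $Q$ into boxes, called *cells*, with sides at most $2s$. A cube of side $l$ contains at most $(l/s+2)^d$ of its points.

**Lemma 2.3.** *Let $z$ lie in a box in $Q$ of diameter $D$. For every $x\in Q$, some corner $v$ of the box satisfies $r(v,x)\le r(z,x)+\Lambda D^2/2$. In particular, a cell of $\mathcal X_n(s)$ containing an ideal point of $x$ has a corner $v$ with $r(v,x)\le2d\Lambda s^2$.*

*Proof.* Write $z$ as a convex combination of the corners, and average the second-order Taylor bounds for $r(v,x)$ about $z$. The linear terms cancel. ∎

## 3. Asymptotic formula for the SGV

To learn about the trace of a kernel, we vary the price of honesty. Call a continuous function $\psi:Q\to[0,\infty)$ *admissible* if it vanishes only where $c$ vanishes. For such $\psi$ define

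$$
L_\psi(\mu)=\sum_z\psi(z)y_z+\sum_x\sum_{z\ne x}\mu(z|x)\,r(z,x),
$$

$$
m_n(\psi)=\min_{\mu\text{ trusted}}L_\psi(\mu),\qquad \Psi(\psi)=B_d\int_Qg^p\psi^{1-p}.
$$

Since $\mathscr U_n(z,x)=c(x)-r(z,x)$, we have

$$
V(\mu)=\sum_{x\in\mathcal X_n}c(x)-L_c(\mu). \tag{3}
$$

We show in this section that $q^{-p}m_n(\psi)\to\Psi(\psi)$ for decisive senders.

### 3.1 A family of trusted kernels

**Lemma 3.1.** *If the sender is decisive and $\psi$ is admissible, then $\limsup q^{-p}m_n(\psi)\le\Psi(\psi)$.*

*Proof.* Fix a continuous function $\lambda:Q\to(0,\infty)$ and a number $\delta\in(0,1)$.

*Construction.* The set $E=\partial Q\cup T(N\setminus W)$ is $\sigma$-compact, and it has measure zero by Sard's theorem. Choose a compact $E'\subset E$ such that $\{x:T(x)\in E\setminus E'\}$ has measure less than $\delta^3$. Cover $E'$ by finitely many open cubes of total volume less than $\delta^{d+1}$, and call their union $O$. For large $n$ let

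$$
P_n=\mathcal X_n(h/\delta)\cup\big(\mathcal X_n(\delta h)\cap O\big).
$$

Then $|P_n|\le(2\delta+o(1))q^p$. Put $y_z=1$ for $z\in P_n$, and $y_z=\lambda(z)(nh)^{-d}$ for all other symbols. For large $n$ we have $\lambda(z)(nh)^{-d}\le y_z\le1$ everywhere, and

$$
\limsup q^{-p}\sum_z\psi(z)y_z\le\int_Q\psi\lambda+2\delta\max\psi. \tag{4}
$$

For each symbol $x$, choose a probability vector $\nu_x\le y$ minimizing $\sum_z\nu_x(z)r(z,x)$, and call the minimum $\ell_n(x)$. Set $\mu(x|x)=y_x$ and

$$
\mu(z|x)=\frac{1-y_x}{1-\nu_x(x)}\,\nu_x(z)\qquad(z\ne x),
$$

where the fraction is read as $0$ if $y_x=1$. The fraction is at most $1$. Hence $\mu$ is trusted and

$$
L_\psi(\mu)\le\sum_z\psi(z)y_z+\sum_x\ell_n(x). \tag{5}
$$

*The regrets.* Since $\mathcal X_n(h/\delta)\subset P_n$, Lemma 2.3 gives the uniform bound $h^{-2}\ell_n\le2d\Lambda\delta^{-2}$. Let $x$ be an interior state with a unique ideal point. Let $x_n$ be a nearest symbol and $t_n$ an ideal point of $x_n$. By compactness and uniqueness, $t_n\to T(x)$. We improve the uniform bound in two cases.

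**Case 1: $T(x)\in E'$.** For large $n$, a cell of $\mathcal X_n(\delta h)$ containing $t_n$ lies in $O$. Thus $h^{-2}\ell_n(x_n)\le2d\Lambda\delta^2$.

**Case 2: $T(x)\notin E$.** Then $T(x)$ is interior, and so is $t_n$ for large $n$. Uniformly for bounded $v$,

$$
h^{-2}r(t_n+hv,x_n)\to\tfrac12v^\top H(x)v.
$$

For $\eta>0$, let $\mathcal E=\{v:v^\top(H(x)+\eta I)v\le\rho^2\}$, with $\rho$ chosen so that $\mathcal E$ has volume $(1+\eta)/\lambda(T(x))$. The weights $\lambda(z)(nh)^{-d}$ of the symbols in $t_n+h\mathcal E$ sum to $1+\eta+o(1)$. Normalizing them therefore gives a probability vector bounded by $y$.

The average of $\frac12v^\top(H(x)+\eta I)v$ over $\mathcal E$ is $p\rho^2/2$, so $\limsup h^{-2}\ell_n(x_n)\le p\rho^2/2$. The volume of $\mathcal E$ is $\omega_d\rho^d\det(H(x)+\eta I)^{-1/2}$. Solving for $\rho$ and letting $\eta\downarrow0$ gives

$$
\limsup h^{-2}\ell_n(x_n)\le\kappa_d(\det H(x))^{1/d}\lambda(T(x))^{-2/d}.
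$$

Since $T(x)\notin E$, the right-hand side vanishes unless $x\in W$.

*Summation.* The uniform bound gives $q^{-p}\sum_x\ell_n(x)=\int_Qh^{-2}\ell_n(x_n)\,dx+o(1)$. Apply the reverse Fatou lemma, using the uniform bound where $T(x)\in E\setminus E'$. We obtain

$$
\limsup q^{-p}\sum_x\ell_n(x)\le\kappa_d\int_Qg\lambda^{-2/d}+2d\Lambda(\delta^2+\delta).
$$

Combining this with (4) and (5), and letting $\delta\downarrow0$, gives

$$
\limsup q^{-p}m_n(\psi)\le\int_Q\big(\psi\lambda+\kappa_dg\lambda^{-2/d}\big). \tag{6}
$$

By approximation and dominated convergence, (6) also holds for measurable $\lambda$ with values in $[1/j,j]$, for any integer $j\ge1$. Take the pointwise minimizer in this range and let $j\to\infty$. The integrands decrease from the integrable function $\psi+\kappa_dg$ to

$$
\inf_{\lambda>0}\big(\psi\lambda+\kappa_dg\lambda^{-2/d}\big)=B_dg^p\psi^{1-p}.
$$

When $g,\psi>0$, this infimum is attained at $\lambda=A_d(g/\psi)^p$. The lemma follows. ∎

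### 3.2 A matching dual bound

**Lemma 3.2.** *Let $f\ge0$ be continuous with compact support $K\subset W$. Then*

$$
F_n(z):=\sum_{x\in\mathcal X_n}\big(h^2f(x)-r(z,x)\big)^+
$$

*converges uniformly on $Q$ to*

$$
F(z):=\sum_{x\in W:\ T(x)=z}\frac{(f(x)/B_d)^{1+d/2}}{\gamma(x)^{d/2}\,|\det T'(x)|}.
$$

*Proof.* Since $T$ is a local diffeomorphism on $W$ and $K$ is compact, $F$ is continuous. It suffices to show that $F_n(z_n)\to F(z)$ whenever $z_n\to z$ along a subsequence.

The point $z$ has finitely many preimages $x^1,x^2,\dots$ in $K$, possibly none. Let $x^i_n\to x^i$ be the corresponding local preimages of $z_n$. A symbol $x$ contributing to $F_n(z_n)$ lies in $K$, and by (2) it satisfies $|T(x)-z_n|\le Ch$. For large $n$ it is therefore close to some $x^i$, and has the form $x=x_n^i+h\xi$ with $\xi$ bounded.

Uniformly for bounded $\xi$, we have $f(x)\to f(x^i)$ and

$$
h^{-2}r(z_n,x)\to\tfrac12\big(T'(x^i)\xi\big)^\top H(x^i)\big(T'(x^i)\xi\big).
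$$

The vector $\xi$ ranges over a translated lattice of spacing $1/(nh)$, and $h^2(nh)^d=n^d/q\to1$. So the contribution of $x^i$ is a Riemann sum converging to

$$
\frac1{|\det T'(x^i)|}\int_{\mathbb R^d}\big(f(x^i)-\tfrac12v^\top H(x^i)v\big)^+dv.
$$

Finally, $\int(t-\frac12|v|^2)^+dv=\frac{2t}{d+2}\,\omega_d(2t)^{d/2}=(t/B_d)^{1+d/2}$ for $t\ge0$, and $(\det H)^{1/2}=\gamma^{d/2}$. ∎

**Lemma 3.3.** *If $\psi$ is admissible, then $\liminf q^{-p}m_n(\psi)\ge\Psi(\psi)$.*

*Proof.* Let $W_\psi=\{x\in W:\psi(T(x))>0\}$, an open set. The function $\psi$ is positive on $W_\psi$, because $\psi(x)=0$ implies $c(x)=0$ and hence $T(x)=x$.

Take a continuous function $0\le\chi\le1$ with compact support $K\subset W_\psi$. Define $g_\chi$ as $g$ was defined, with $\chi\gamma$ in place of $\gamma$. This function is continuous. For $\eta>0$ put

$$
f(x)=B_d\,\chi(x)\gamma(x)\Big(\frac{\psi(T(x))}{g_\chi(T(x))+\eta}\Big)^{1-p}
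$$

on $K$, and $f=0$ elsewhere. Since $(1-p)(1+d/2)=1$ and $\chi^{1+d/2}\le\chi$, the function $F$ of Lemma 3.2 satisfies $F\le\psi g_\chi/(g_\chi+\eta)$.

Choose a compact neighbourhood of $K\cup T(K)$ on which $\psi>0$. On it, $\psi-F$ has a positive lower bound. Outside it, $f=0$, and $F_n=0$ for large $n$ by (2). Thus Lemma 3.2 gives, for large $n$,

$$
h^2f(z)+F_n(z)\le\psi(z)\qquad(z\in Q). \tag{7}
$$

Let $\mu$ be trusted. For $z\ne x$, the trust constraint gives

$$
\mu(z|x)r(z,x)\ge\mu(z|x)h^2f(x)-y_z\big(h^2f(x)-r(z,x)\big)^+.
$$

Summing and using (7), we get

$$
L_\psi(\mu)\ge h^2\sum_xf(x)+\sum_zy_z\big(\psi(z)-h^2f(z)-F_n(z)\big)\ge h^2\sum_xf(x).
$$

Consequently

$$
\liminf q^{-p}m_n(\psi)\ge\int_Qf=B_d\int_Qg_\chi(g_\chi+\eta)^{p-1}\psi^{1-p}.
$$

Let $\eta\downarrow0$, and then let $\chi$ increase to the indicator of $W_\psi$. Monotone convergence completes the proof. ∎

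Lemmas 3.1 and 3.3, together with (3), prove the following theorem.

**Theorem 3.4.** *For a decisive sender and every admissible $\psi$, we have $q^{-p}m_n(\psi)\to\Psi(\psi)$. In particular,*

$$
\mathscr U_n^*=\sum_{x\in\mathcal X_n}c(x)-\Big(B_d\int_Qg^pc^{1-p}+o(1)\Big)q^p.
$$

## 4. Informativeness of a smooth sender

### 4.1 A lower bound with an explicit constant

By Tonelli's theorem, for every constant $\theta>0$,

$$
\Psi(c+\theta)-\Psi(c)=\int_0^\theta J(t)\,dt. \tag{8}
$$

Moreover $L_{c+\theta}(\mu)=L_c(\mu)+\theta\operatorname{tr}\mu$. Lemma 2.1 and (3) therefore give

$$
\theta\,\mathfrak I_\varepsilon(\mathscr U_n)\ge m_n(c+\theta)-m_n(c)-\varepsilon. \tag{9}
$$

**Theorem 4.1.** *For a decisive sender and any sequence $0\le\varepsilon_n=o(q^p)$,*

$$
\liminf q^{-p}\,\mathfrak I_{\varepsilon_n}(\mathscr U_n)\ge J(0).
$$

*In particular (1) holds, including when $J(0)=\infty$.*

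*Proof.* By (8), (9) and Theorem 3.4, the lower limit is at least $\theta^{-1}\int_0^\theta J(t)\,dt\ge J(\theta)$ for every $\theta>0$. Monotone convergence gives $J(\theta)\uparrow J(0)$ as $\theta\downarrow0$. ∎

We next find the price of revealing less. Suppose $W\ne\emptyset$. Then $J$ is continuous and strictly decreasing on $(0,\infty)$, and $\theta^pJ(\theta)$ has a finite positive limit as $\theta\to\infty$. Hence

$$
e(\theta)=\int_0^\theta\big(J(t)-J(\theta)\big)\,dt
$$

is an increasing bijection of $(0,\infty)$ onto itself.

**Theorem 4.2.** *Let the sender be decisive, with $W\ne\emptyset$. If $q^{-p}\varepsilon_n\to e(\theta)$ for some $\theta>0$, then $q^{-p}\,\mathfrak I_{\varepsilon_n}(\mathscr U_n)\to J(\theta)$.*

*Proof.* The lower bound follows from (8), (9) and Theorem 3.4.

For the upper bound, fix $0<\tau<\theta$ and let $\mu_n$ minimize $L_{c+\tau}$. For $0<\eta<\tau$,

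$$
\frac{m_n(c+\tau+\eta)-m_n(c+\tau)}\eta\le\operatorname{tr}\mu_n\le\frac{m_n(c+\tau)-m_n(c+\tau-\eta)}\eta.
$$

Divide by $q^p$, let $n\to\infty$, and then let $\eta\downarrow0$. By (8), $q^{-p}\operatorname{tr}\mu_n\to J(\tau)$. It follows that

$$
q^{-p}\big(L_c(\mu_n)-m_n(c)\big)\to\Psi(c+\tau)-\tau J(\tau)-\Psi(c)=e(\tau)<e(\theta).
$$

Thus $\mathfrak I_{\varepsilon_n}\le\operatorname{tr}\mu_n$ for large $n$. Now let $\tau\uparrow\theta$. ∎

### 4.2 A lower bound from a single state

For exactly optimal kernels, complementary slackness provides local information. We use a variant of the dual program of [1].

**Lemma 4.3.** *Let $\mu$ minimize $L_c$ among trusted kernels. There are numbers $\alpha_x\ge0$ such that, for every symbol $z$,*

$$
\sum_x\big(\alpha_x-r(z,x)\big)^+\le c(z)-\alpha_z, \tag{10}
$$

$$
r(z,x)\le\alpha_x\quad\text{whenever }x\ne z\text{ and }\mu(z|x)>0, \tag{11}
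$$

$$
y_z\big(c(z)-\alpha_z\big)=\sum_{x\ne z}\mu(z|x)\big(\alpha_x-r(z,x)\big). \tag{12}
$$

*Proof.* Relax $\sum_z\mu(z|x)=1$ to $\sum_z\mu(z|x)\ge1$. This does not change the minimum. Indeed, given a relaxed solution, cap all entries at $1$ and then lower off-diagonal entries until each sum is $1$. The result is trusted and costs no more, since $r\ge0$.

The dual of the relaxed program maximizes $\sum_x\alpha_x$ over $\alpha,\beta\ge0$, subject to

$$
\alpha_x-\beta_{zx}\le r(z,x)\quad(z\ne x),\qquad \alpha_z+\sum_{x\ne z}\beta_{zx}\le c(z).
$$

Take an optimal dual solution. Feasibility gives (10), where the term $x=z$ vanishes because $\alpha_z\le c(z)$. Complementary slackness gives $\beta_{zx}=\alpha_x-r(z,x)$ when $x\neq z$ and $\mu(z|x)>0$, which proves (11). It also gives

$$
y_z\big(c(z)-\alpha_z\big)=\sum_{x\ne z}y_z\beta_{zx}=\sum_{x\ne z}\mu(z|x)\beta_{zx},
$$

which proves (12). ∎

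**Theorem 4.4.** *Let $1\le k\le d$.*

1. *If $T'(x)$ has rank at least $k$ at some nondegenerate state $x$, then $\mathfrak I(\mathscr U_n)=\Omega\big(q^{k/\max\{k+2,d\}}\big)$.*
2. *Some real-analytic utility satisfies this hypothesis and has $\mathfrak I(\mathscr U_n)=O\big(q^{k/\max\{k+2,d\}}\big)$ along even $n$.*

*Proof.* For part 1 we may take $k$ to be the largest rank of $T'$ on $N$, because the exponent increases with $k$. Put $s=\max\{q^{-1/(k+2)},1/n\}$, so that $s^{-k}$ has the order claimed.

The rank of $T'$ equals $k$ on an open set. By the constant rank theorem, $T$ is locally a projection onto $k$ coordinates, up to $C^1$ changes of variables. Hence there is a closed cube $K\subset N$ of positive volume with two properties:

- $T(K)$ meets $O(s^{-k})$ cells of $\mathcal X_n(s)$;
- for every $z$ and every $\rho\ge1/n$, at most $Cq\rho^k$ symbols $x\in K$ satisfy $|T(x)-z|\le\rho$.

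Let $\mu$ be optimal and take $\alpha$ from Lemma 4.3. By Lemma 2.3, each symbol $x\in K$ can be assigned a corner $v$ of one of these cells with $r(v,x)\le Cs^2$. Summing (10) over the corners gives

$$
\sum_{x\in K\cap\mathcal X_n}\alpha_x\le Cqs^2+Cs^{-k}\le Cqs^2.
$$

By Markov's inequality, $\Omega(q)$ symbols $x\in K$ have $\alpha_x\le Cs^2$. For each of them, (11), (2) and the trust constraints imply

$$
1\le y_x+\sum_{z:\ |z-T(x)|\le Cs}y_z.
$$

Summing over these symbols gives $q\le C(1+qs^k)\operatorname{tr}\mu$. Since $qs^k\ge1$, we obtain $\operatorname{tr}\mu=\Omega(s^{-k})$.

For part 2, define $s$ by the same formula and take

$$
u(z,x)=-\sum_{i\le k}\cos\big(2\pi(z_i-x_i)\big)-\sum_{i>k}\big(z_i-\tfrac12\big)^2.
$$

The ideal points satisfy $z_i\equiv x_i+\frac12\pmod1$ for $i\le k$, and $z_i=\frac12$ for $i>k$. Almost every state is nondegenerate with rank $k$, and $c\ge2k$ everywhere.

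For even $n$, consider the $O(s^{-k})$ symbols whose first $k$ coordinates come from $\mathcal X_n(s)$ and whose other coordinates equal $\frac12$. Report these truthfully, and map every other symbol to the one among them with least regret. This kernel is trusted. Each of the other symbols has regret $O(s^2)$, and regret zero if $s=1/n$. For either value of $s$ we get $m_n(c)=O(s^{-k})$. Finally, $2k\operatorname{tr}\mu\le L_c(\mu)$ for every $\mu$. ∎

## 5. Exact characterization for regular senders

**Definition 5.1.** The sender is *regular* if the following conditions hold for some $a\in(0,1]$.

- **(R1) Strong concavity.** $-\nabla^2_{zz}u\succeq aI$ on $Q\times Q$. In particular, $T$ is defined everywhere.
- **(R2) Sorting.** $\nabla^2_{zx}u$ is invertible on $Q\times Q$.
- **(R3) Transversality.** The set $Z=\{x:T(x)=x\}$ of *honest states* is finite, and $|T(x)-x|\ge a\Delta(x)$ on $Q$, where $\Delta(x)=\operatorname{dist}(x,Z)$.

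For $d=1$, (R1) and (R2) are the concavity and sorting conditions of [4], with either sign allowed in the latter.

### 5.1 Truth near the honest states

Condition (R1) gives

$$
r(z,x)\ge\tfrac a2|z-T(x)|^2\qquad(z,x\in Q). \tag{13}
$$

**Lemma 5.1.** *Under (R1) the following statements hold.*

1. *$T$ is Lipschitz. Consequently $Z\ne\emptyset$, by Brouwer's theorem.*
2. *$c(v)\le C\big(r(v,x)+c(x)\big)$ for all $v,x\in Q$.*
3. *Let $S$ be a nonempty set of symbols on which $c\le t^2$. If the smallest axis-parallel box containing $S$ has diameter at most $t$, then $c\le Ct^2$ at its corners.*

*Proof.* We use the inequality

$$
|u(z,x)-u(z',x)-u(z,x')+u(z',x')|\le\Lambda|z-z'||x-x'|. \tag{14}
$$

For part 1, (13) and (14) give

$$
a|T(x)-T(x')|^2\le r(T(x'),x)+r(T(x),x')\le\Lambda|T(x)-T(x')||x-x'|.
$$

For part 2, the same two inequalities give

$$
c(v)\le r(v,x)+\Lambda|T(v)-v||v-x|\le r(v,x)+\tfrac12c(v)+\tfrac{\Lambda^2}a|v-x|^2.
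$$

By (13) and the triangle inequality, $|v-x|^2\le\frac4a(r(v,x)+c(x))$, and the claim follows.

For part 3, let $G(z)$ be the gradient of $u$ in its first argument, evaluated at $(z,z)$. This function is Lipschitz. Let $v$ be a corner and put $\xi=T(v)-v$. By (R1),

$$
c(v)\le\sum_i\big(G_i(v)\xi_i-\tfrac a2\xi_i^2\big).
$$

Fix $i$, choose $z\in S$ with $z_i=v_i$, and let $\tau=a/(2\Lambda)$. Adding $\tau\xi_i$ to the $i$th coordinate of $z$ gives a point of $Q$. Taylor's bound at $z$ therefore yields $c(z)\ge\tau\big(G_i(z)\xi_i-\frac a4\xi_i^2\big)$. Hence

$$
G_i(v)\xi_i-\tfrac a2\xi_i^2\le\frac{c(z)}\tau+\frac{|G_i(v)-G_i(z)|^2}a\le Ct^2.
$$

Summing over $i$ finishes the proof. ∎

The next proposition says that the symbols at which honesty is almost free account for little truth.

**Proposition 5.2.** *Let the sender be regular, and let $t_0=2^{-i}$ for some integer $i\ge0$. Every trusted kernel minimizing $L_c$ satisfies*

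$$
y\big(\{z\in\mathcal X_n:c(z)\le t_0^2\}\big)\le\big(Ct_0^{\,p}+o(1)\big)q^p,
$$

*where $C$ does not depend on $t_0$.*

*Proof.* Let $\mu$ be such a kernel, and take $\alpha$ from Lemma 4.3. By (R3) and (13), $\Delta\le C\sqrt c$. Call $\{z\in\mathcal X_n:\Delta(z)\le C_1/n\}$ the *core*, where the constant $C_1$ is chosen large enough for Steps 1 and 3 below. The core has $O(1)$ elements.

For $t=t_0,t_0/2,t_0/4,\dots$, let $S_t$ be the set of symbols outside the core with $t^2/4<c(z)\le t^2$. Then $\Delta\le Ct$ on $S_t$. If $S_t$ is nonempty, it follows that $t\ge C_1/(Cn)$. In particular, only $O(\log n)$ of these sets are nonempty. Fix a nonempty $S_t$. The constants below do not depend on $t$.

For a set $S$ of symbols, write

$$
M(S)=\sum_{z\in S}\sum_{x\ne z}\mu(z|x)
$$

for the mass that is falsely recovered in $S$.

**Step 1: only $O(1)$ symbols $z\in S_t$ have $\alpha_z>t^2/8$.** Let $s=t/\sqrt{32d\Lambda}$, which is at least $1/n$ if $C_1$ is large. By Lemma 2.3, each $z\in S_t$ can be assigned a point $v\in\mathcal X_n(s)$ with $|v-T(z)|\le Ct$ and $r(v,z)\le t^2/16$.

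Since $T$ is Lipschitz and fixes $Z$, we have $\Delta(v)\le Ct$. So only $O(1)$ points $v$ occur. Each has $c(v)\le Ct^2$ by Lemma 5.1(2). A symbol $z$ with $\alpha_z>t^2/8$ contributes more than $t^2/16$ to the left-hand side of (10) at its assigned point $v$. Thus each $v$ is assigned only $O(1)$ such symbols.

**Step 2: $y(S_t)\le C\big(1+M(S_t)^p\big)$.** For an integer $j\ge1$, partition $S_t$ into $O(j^d)$ sets whose bounding boxes have diameter at most $t/j$. Let $S$ be one of them, and let $v$ range over the corners of its bounding box. These corners are symbols. For $z\in S$ and any symbol $x$, Lemma 2.3 gives

$$
\alpha_x-r(z,x)\le\sum_v\big(\alpha_x-r(v,x)\big)^++\frac{\Lambda t^2}{2j^2}.
$$

Insert this in (12), sum over $z\in S$, and use $\sum_z\mu(z|x)=1$. By (10) and Lemma 5.1(3),

$$
\sum_{z\in S}y_z\big(c(z)-\alpha_z\big)\le\sum_vc(v)+\frac{\Lambda t^2}{2j^2}M(S)\le Ct^2\Big(1+\frac{M(S)}{j^2}\Big).
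$$

All terms on the left are nonnegative. By Step 1, $c(z)-\alpha_z\ge t^2/8$ for all but $O(1)$ symbols of $S_t$. Summing over the partition gives

$$
y(S_t)\le C\big(j^d+M(S_t)/j^2\big).
$$

Now take $j=\lceil(1+M(S_t))^{1/(d+2)}\rceil$.

**Step 3: $M(S_t)\le Cq(t+\sqrt h)$.** Let $\rho=\sqrt h+\max_{S_t}\Delta$, so that $\rho\le\sqrt h+Ct$. We divide the source symbols $x$ into three classes.

*Class 1: $T(x)=x_0\in Z$.* Let $v$ be a symbol nearest to $x_0$. It agrees with $x_0$ in every coordinate where $x_0$ equals $0$ or $1$. In the other coordinates, the partial derivatives of both $u(\cdot,x)$ and $u(\cdot,x_0)$ vanish at $x_0$. So $r(v,x)$ and $r(v,x_0)$ are at most $C/n^2$.

Lemma 5.1(2) now gives $c(v)\le C/n^2$, and (10) gives $\alpha_x\le r(v,x)+c(v)\le C/n^2$. By (11) and (13), every $z\ne x$ with $\mu(z|x)>0$ lies within $C/n$ of $x_0$. For large $C_1$ such a $z$ belongs to the core. This class therefore contributes nothing.

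*Class 2: $0<\Delta(T(x))\le\rho$.* We show that this class has at most $Cq\rho$ members. We may assume that $\rho$ is smaller than a fixed constant, since otherwise the bound is trivial.

Let $x_0\in Z$ be nearest to $T(x)$, and choose a coordinate $i$ in which they differ. As $Z$ is finite and $\rho$ is small, $T_i(x)\in(0,1)$. Hence $\partial_{z_i}u(T(x),x)=0$, and so

$$
|\partial_{z_i}u(x_0,x)|\le\Lambda\rho.
$$

By (R2), the $C^1$ function $\partial_{z_i}u(x_0,\cdot)$ has nonvanishing gradient on $Q$. The last inequality therefore holds for at most $Cq(\rho+1/n)\le Cq\rho$ symbols. There are finitely many choices of $x_0$ and $i$. Each member of the class contributes at most $1$ to $M(S_t)$.

*Class 3: $\Delta(T(x))>\rho$.* For $z\in S_t$ we have $|z-T(x)|>\sqrt h$, and so $r(z,x)\ge ah/2$. Theorem 3.4 gives $L_c(\mu)\le Cqh^2$. Thus this class contributes at most $Cqh$, which completes Step 3.

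Steps 2 and 3 give $y(S_t)\le C\big(1+q^pt^p+q^ph^{p/2}\big)$. Sum over the $O(\log n)$ nonempty sets $S_t$, and add the core. The terms $t^p$ form a geometric series, while $(1+q^ph^{p/2})\log n=o(q^p)$. ∎

**Theorem 5.3.** *Suppose that the sender is regular, or that it is decisive with $c>0$ on $Q$. Then $J(0)<\infty$ and*

$$
\lim_{n\to\infty}\frac{\mathfrak I(\mathscr U_n)}{q^{d/(d+2)}}=J(0)=A_d\int_Q\Big(\frac gc\Big)^{d/(d+2)}.
$$

*Proof.* Theorem 4.1 gives the lower bound. For the upper bound, let $\mu$ minimize $L_c$. Fix $t_0$ as in Proposition 5.2 and put $\phi=\min\{1,c/t_0^2\}$.

For $0<\eta<t_0^2$ we have $c-\eta\phi\ge(1-\eta/t_0^2)c$, so $c-\eta\phi$ is admissible. Evaluating $L_{c-\eta\phi}$ at $\mu$ gives

$$
\eta\sum_z\phi(z)y_z\le m_n(c)-m_n(c-\eta\phi).
$$

By Theorem 3.4 and the mean value theorem,

$$
\limsup q^{-p}\sum_z\phi(z)y_z\le\frac{\Psi(c)-\Psi(c-\eta\phi)}\eta\le\frac{J_\phi}{(1-\eta/t_0^2)^p},
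$$

where $J_\phi=A_d\int_{\{c>0\}}\phi\,(g/c)^p$. We have $J_\phi\le J(0)$, and $J_\phi$ is finite because $\phi\le c/t_0^2$. Letting $\eta\downarrow0$ bounds the upper limit by $J_\phi$.

If $c>0$ on $Q$, choose $t_0^2<\min c$. Then $\phi=1$ and we are done. If the sender is regular, Proposition 5.2 gives

$$
\limsup q^{-p}\operatorname{tr}\mu\le J_\phi+Ct_0^{\,p}.
$$

Together with Theorem 4.1, this shows that $J(0)$ is finite. Letting $t_0\downarrow0$ completes the proof. ∎

### 5.2 Illustrative examples

**Example 5.1 (Constant bias).** Let $u(z,x)=-|z-x-b|^2$ with $b\in(0,1)^d$. Then $T_i(x)=\min\{x_i+b_i,1\}$. The only honest state is $(1,\dots,1)$, and $T_i(x)-x_i\ge b_i(1-x_i)$. So the sender is regular. We have $g=2$ on $\prod_i(b_i,1)$ and $g=0$ elsewhere, while

$$
c(z)=\sum_i\Big(b_i^2-\big((z_i+b_i-1)^+\big)^2\Big).
$$

Theorem 5.3 gives $\mathfrak I(\mathscr U_n)=\Theta(q^{d/(d+2)})$. For $d=1$ and $b\le\frac12$, using $A_1=12^{-1/3}$, it gives

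$$
\mathfrak I(\mathscr U_n)\sim\Big(1-2b+b\int_0^1\frac{ds}{(1-s^2)^{1/3}}\Big)\Big(\frac q{6b^2}\Big)^{1/3}.
$$

The integral equals $1.2935\ldots$.

For comparison, informativeness under deterministic strategies is the clique cover number of the graph joining $x$ and $x'$ when $\mathscr U(x,x')\ge0$ and $\mathscr U(x',x)\ge0$ [2, Theorem 4.1]. Here $\mathscr U_n(x,x')+\mathscr U_n(x',x)=-2|x-x'|^2$, so that graph has no edges. In the deterministic game of [2], the same sender therefore reveals all $q$ symbols.

**Example 5.2 (Failure of transversality).** Let $d=1$, let $j\ge2$ be an integer, and take $u(z,x)=-(z-T(x))^2$ with $T(x)=x-x^j/(2j)$. Conditions (R1) and (R2) hold and $Z=\{0\}$, but (R3) fails.

A symbol $x\le n^{-1/j}$ is the unique symbol nearest to $T(x)$. Every misreport of $x$ then has negative utility, so every optimal kernel has $y_x=1$ [1, Proposition 3.3]. Thus $\mathfrak I(\mathscr U_n)\ge n^{1-1/j}$. Without (R3), no exponent smaller than $1$ bounds informativeness from above over this class.

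**Example 5.3 (An ideal point that does not move).** Let $d=1$ and $u(z,x)=z$. The unique optimal kernel maps every symbol to $1$, so $\mathfrak I(\mathscr U_n)=1$. Smoothness alone therefore does not improve the bound of [1], and a hypothesis such as the rank condition of Theorem 4.4 is needed.

## 6. Conclusion

For smooth utilities on a fine grid, one nondegenerate state at which the ideal point moves forces the sender to reveal polynomially many symbols, and we found the best possible exponent. For decisive senders we obtained an explicit lower bound on the coefficient of $q^{d/(d+2)}$, which persists in near-equilibria. We proved that this coefficient is exact for regular senders, and for decisive senders whose ideal point is never the truth. Degenerate honest states can raise the exponent, and we have not determined the precise growth in that case.
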